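\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ldef}{\stackrel{\Delta}{=}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\title{One Spare Iteration: A Short Proof of the Directional Lower Bound for AC Power Flow Warm Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bose, Hilmarsson and Suri bound from below the number of Newton-Raphson iterations needed to solve AC power flow from a warm start. Their bound involves a discounted average along an orbit on the unit sphere, and their argument compares this orbit with the directions of the true errors. We prove the same inequality without following any direction. One Taylor identity and one scalar recursion suffice, because the spare iteration in the bound covers the gap between the best and worst directions. The radius of validity is explicit. For power flow it can be expressed through the nondegeneracy constant and the third-derivative bound alone, the latter taken relative to the Jacobian at the solution. A three-bus example shows that this normalization is necessary.
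\end{abstract}

\section{Introduction}

Grid operators compute steady states by solving the AC power flow (ACPF) equations $g_D(x)=0$, where $D$ is a snapshot of the network and $x$ its voltage state. The usual solver is the Newton-Raphson (NR) method~\citep{tinney}, and a warm start is judged by how many iterations remain after it. To motivate a finetuning method for warm start models, \citet[Theorem 3.1]{bose} give a lower bound on this number in terms of the size $\rho$ of the initial error and a functional $\Lambda(v;D)$ of its direction $v$. We know of no argument for this theorem other than theirs.

Related work falls into two categories. The first studies the size of the error. NR has order exactly two when the second derivative at the root vanishes in no direction~\citep[Theorem 10.2.2]{ortega}, two-sided error recursions give doubly logarithmic iteration counts~\citep{traub}, and under fast convergence the step is comparable to the error~\citep{dennis}; see \citet{catinas} for a survey of convergence orders. We use all three ideas and prove the forms we need. The second category studies the dynamics near the root. The quantity $\log\rho+\Lambda(v;D)$ is a real analogue of the Green function of a homogeneous map, due to \citet{hubbard} (see also \citealp{buff}). The argument of \citet{bose} is dynamical in this sense, and it leaves three difficulties.

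\begin{enumerate}
\item \textbf{Directions must be tracked:} The iteration is split into coupled recursions for size and direction, and the true directions are replaced by an orbit of a sphere map with error $O(\rho)$. Lipschitz continuity does not make this error uniform in time, since such a map can double angles.
\item \textbf{Error terms must be absorbed:} The orbit comparison, the truncation of the series for $\Lambda$, and a change of tolerance each leave a remainder. Moreover, the chain as written bounds the error from above, whereas a lower bound on the count requires the opposite estimate.
\item \textbf{The radius is not computed:} The theorem asserts which constants control its radius of validity, but the argument does not trace them.
\end{enumerate}

We show that the tools of the first category are enough. Our contributions are the following.

\begin{enumerate}
\item \textbf{A proof without directions:} The only fact we use about $\Lambda$ is that an average is at most any upper bound for its terms. The new observation is that the additive constant in the theorem pays for this crude step.
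\item \textbf{A proof without asymptotics:} After a one-step estimate, the theorem is the single chain of inequalities~\eqref{eq:chain}, with the original stopping rule and additive constant.
\item \textbf{An explicit radius:} For ACPF the radius depends only on the nondegeneracy constant and the third-derivative bound. That bound must include the inverse Jacobian, as the remainder constant in \citet[Lemma A.1]{bose} does. Section~\ref{sec:example} shows that the assertion is false otherwise.
\end{enumerate}

\paragraph{Notation.}
For a vector, matrix or tensor, $\norm{\cdot}$ is the Euclidean norm of its entries. Contracting one slot of a tensor $T$ with a vector $u$ thus gives $\norm{T[u]}\le\norm{T}\norm{u}$. Primes denote total derivatives, and $S^{n-1}$ is the unit sphere of $\mathbb{R}^n$. We fix a root $x^*$ of $g_D$ and write $J\ldef g_D'(x^*)$ and $H\ldef g_D''(x^*)$.

\section{Background}

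\subsection{AC Power Flow}
A snapshot $D$ specifies an admittance matrix $Y$, complex injections $S_i^{\mathrm{spec}}$, and bus types with their setpoints. For voltage magnitudes $V_i$ and angles $\theta_i$, the mismatches are
\begin{align}
\Delta P_i+\mathrm{i}\,\Delta Q_i=S_i^{\mathrm{spec}}-V_i\sum_j V_j\,\overline{Y_{ij}}\,\exp\bigl(\mathrm{i}(\theta_i-\theta_j)\bigr).
\label{eq:acpf}
\end{align}
Each non-slack bus contributes the unknown $\theta_i$ and the equation $\Delta P_i=0$. Each PQ bus also contributes $V_i$ and $\Delta Q_i=0$. This defines $g_D\colon\mathbb{R}^n\to\mathbb{R}^n$. \citet{bose} pad the state with its pinned entries, which we omit. Theorem~\ref{thm:main} holds for arbitrary maps in any dimension, so it does not depend on this convention.

\subsection{NR Method and the Direction Functional}
The NR iterates and the iteration count at tolerance $\tau>0$ are
\begin{align*}
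x_{j+1}=x_j-g_D'(x_j)^{-1}g_D(x_j),\qquad
k(x_0,\tau)\ldef\inf\{k\ge1:\norm{x_k-x_{k-1}}<\tau\}.
\end{align*}
Following \citet{bose}, put $Q_D(v)\ldef\frac12J^{-1}H[v,v]$ and, for $v\in S^{n-1}$,
\begin{align}
\Phi_D(v)\ldef-\frac{Q_D(v)}{\norm{Q_D(v)}},\qquad
\Lambda(v;D)\ldef\sum_{j=0}^\infty2^{-j-1}\log\norm{Q_D(\Phi_D^j(v))}.
\label{eq:Lambda}
\end{align}
Under (A2) below, the logarithms are bounded and the series converges.

\section{The Lower Bound and Its Radius of Validity}

We keep the two hypotheses of \citet{bose}.
\begin{enumerate}
\item[(A1)] The map $g_D$ is $C^3$ near $x^*$.
\item[(A2)] The matrix $J$ is invertible, and there is $q>0$ with $\norm{Q_D(v)}\ge q$ for all $v\in S^{n-1}$.
\end{enumerate}
Fix a closed ball about $x^*$, of radius $0<R\le1$, inside the region of (A1). Let $M,b>0$ be any numbers with
\begin{align*}
M\ge\sup_{\norm{x-x^*}\le R}\norm{J^{-1}g_D'''(x)},\qquad b\ge\tfrac12\norm{J^{-1}H}.
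\end{align*}
We call $M$ the \emph{third-derivative bound}. If $\norm{g_D'''}\le M_3$ on the ball, one may take $M=\norm{J^{-1}}M_3$.

\begin{theorem}[Directional lower bound]
\label{thm:main}
Assume (A1) and (A2), and set
\begin{align}
c\ldef\tfrac12\min\{q,1\},\qquad
r_0\ldef\min\Bigl\{R,\ \frac qM,\ \frac1{9b},\ \Bigl(\frac{c}{b^4}\Bigr)^{1/3}\Bigr\}.
\label{eq:radius}
\end{align}
If $x_0=x^*+\rho v$ with $v\in S^{n-1}$ and $0<\tau<\rho<r_0$, then $\log(1/\rho)-\Lambda(v;D)>0$ and
\begin{align}
k(x_0,\tau)\ \ge\ \log_2\!\left(\frac{\log(1/\tau)}{\log(1/\rho)-\Lambda(v;D)}\right)-1.
\label{eq:main}
\end{align}
\end{theorem}

In every direction, a step takes an error of size $\rho$ to one of size at least $c\rho^2$, while $\Lambda\le\log b$. The constants $c$ and $b$ may be far apart, but two squarings close the gap, since $(b\rho)^4\le c\rho$ for small $\rho$. One squaring comes from the $-1$ in~\eqref{eq:main}. The other comes from the stopping rule, because the last step measures the error of the previous iterate. Appendix~\ref{app:thm} gives the full proof.

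\begin{corollary}[The radius depends only on $M$ and $q$]
\label{cor:radius}
For the ACPF residual, Theorem~\ref{thm:main} holds with $R=1$ and $b=4M^4$. The radius $r_0$ is then a function of $M$ and $q$ alone, the same for all networks and snapshots.
\end{corollary}

The reason is that the residual is sinusoidal in each angle, and a sinusoid is controlled by its derivative (Appendix~\ref{app:cor}). The corollary serves only to remove $b$ from the list of constants. Taking $b=\frac12\norm{J^{-1}H}$ gives a radius at least as large.

\section{A Three-Bus Example}
\label{sec:example}

This section is not used in the proofs. It shows that the factor $J^{-1}$ in $M$ cannot be dropped, and that the radius~\eqref{eq:radius} can be nearly optimal.

Join two PV buses to a slack bus by lossless lines of unit reactance, with all voltage magnitudes equal to one. Then $g_D(\theta)=(P_1-\sin\theta_1,\ P_2-\sin\theta_2)$, and $\sup\norm{g_D'''}=\sqrt2$ over the whole plane. Given $\beta\ge2$, put $\beta_1=\beta$ and define $\beta_2>0$ by $\beta_1^{-2}+\beta_2^{-2}=1$. Choose $P_i$ so that $\theta_i^*=\arctan(2\beta_i)$ is a root. Then
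\begin{align*}
Q_D(v)=-(\beta_1v_1^2,\ \beta_2v_2^2).
\end{align*}
By Cauchy--Schwarz, $\norm{Q_D(v)}\ge1$ on the unit circle, with equality at $v_i=1/\beta_i$. So the best constant in (A2) is $q=1$ for every $\beta$.

Take $v=(-1,0)$, for which $\Lambda(v;D)=\log\beta$, and any $\rho\in(\beta^{-4/3},\beta^{-1})$. Since $\rho<1<\theta_1^*$ and the cosine decreases on $(0,\pi/2)$, the first NR step has length
\begin{align*}
s=\frac{\sin\theta_1^*-\sin(\theta_1^*-\rho)}{\cos(\theta_1^*-\rho)}<\rho.
\end{align*}
Hence $k(x_0,\tau)=1$ for $\tau\in(s,\rho)$. But $\tau<\rho<(\beta\rho)^4<1$, so the denominator in~\eqref{eq:main} is positive and the right side exceeds $1$.

No valid radius can therefore exceed $\beta^{-4/3}$. Letting $\beta\to\infty$ rules out any positive radius determined by $q$ and a bound on the unnormalized tensor $g_D'''$. On the other hand, Theorem~\ref{thm:main} applies with $R=1$, $b=(\beta_1^2+\beta_2^2)^{1/2}\sim\beta$ and $M=\sqrt2/\cos\theta_1^*=O(\beta)$. It gives $r_0\sim2^{-1/3}\beta^{-4/3}$, which is asymptotically within a factor $2^{1/3}$ of the best radius for this family.

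\section{Conclusion}

We derived the lower bound of \citet{bose} from a scalar recursion for the size of the NR error, and identified the constants that govern its radius. The proof gives~\eqref{eq:main} even with $\Lambda(v;D)$ replaced by its upper bound $\log b$. Within this radius, the directional bound is thus a consequence of one that ignores direction. This does not address the effect of direction on more distant warm starts, which remains a natural question near voltage collapse.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

By (A2) and the choice of $b$, we have $q\le\norm{Q_D(v)}\le b$ on $S^{n-1}$. The lemma below is the classical exact-order estimate with explicit constants.

\begin{lemma}[One NR step]
\label{lem:step}
If $\norm e<r_0$, the NR step from $x^*+e$ is defined, and the new error $e^+$ satisfies
\begin{align*}
\tfrac q2\norm e^2\le\norm{e^+}\le\tfrac12\norm e.
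\end{align*}
\end{lemma}

\begin{proof}
Let $f(e)\ldef J^{-1}g_D(x^*+e)$, so that $f(0)=0$, $f'(0)=I$ and $\norm{f''(0)}\le2b$. For $t\in[0,1]$,
\begin{align}
\norm{f''(te)-f''(0)}\le tM\norm e\le tq.
\label{eq:lip}
\end{align}
Thus $\norm{f''(te)}\le3b$ and $\norm{f'(e)-I}\le3b\norm e\le\frac13$. So $f'(e)$ is invertible and changes lengths by a factor between $\frac23$ and $\frac43$. Since $e^+=e-f'(e)^{-1}f(e)$, integration by parts gives
\begin{align*}
f'(e)\,e^+=f'(e)\,e-f(e)=\int_0^1t\,f''(te)[e,e]\,dt.
\end{align*}
By~\eqref{eq:lip}, the integral is within $\frac q3\norm e^2$ of $\frac12f''(0)[e,e]=Q_D(e)$. Its norm therefore lies between $\frac23q\norm e^2$ and $\frac43b\norm e^2$. Hence $\frac q2\norm e^2\le\norm{e^+}\le2b\norm e^2\le\frac12\norm e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho_j\ldef\norm{x_j-x^*}$. By Lemma~\ref{lem:step} and induction, all iterates are defined and $c\rho_j^2\le\rho_{j+1}\le\rho_j/2$. The upper bound makes $k\ldef k(x_0,\tau)$ finite, and the lower bound gives $c\rho_j\ge(c\rho)^{2^j}$. By~\eqref{eq:radius}, $c\le\frac12$ and $c\rho\ge(b\rho)^4$. Therefore
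\begin{align}
\tau>\norm{x_k-x_{k-1}}\ge\rho_{k-1}-\rho_k\ge c\rho_{k-1}\ge(c\rho)^{2^{k-1}}\ge(b\rho)^{2^{k+1}}.
\label{eq:chain}
\end{align}
The weights in~\eqref{eq:Lambda} sum to one, so $\Lambda(v;D)\le\log b$. As $\tau<1$, taking logarithms in~\eqref{eq:chain} yields
\begin{align*}
0<\log(1/\tau)<2^{k+1}\bigl(\log(1/\rho)-\log b\bigr)\le2^{k+1}\bigl(\log(1/\rho)-\Lambda(v;D)\bigr).
\end{align*}
This proves both the positivity of the denominator and~\eqref{eq:main}.
\end{proof}

\section{Proof of Corollary~\ref{cor:radius}}
\label{app:cor}

The ACPF residual is smooth everywhere, so we may take $R=1$. With $F\ldef J^{-1}g_D$, we must show $\norm{F''(x^*)}\le8M^4$. Every first partial derivative of $F$ at $x^*$ is a unit vector. Fix a non-slack bus with variables $(V,\theta)$. By~\eqref{eq:acpf},
\begin{align*}
F=a_0+a_1V^2+V(a_2\cos\theta+a_3\sin\theta),
\end{align*}
where the vector $a_1$ is constant and $a_0,a_2,a_3$ depend only on the other buses. In particular, $\partial_\theta^3F=-\partial_\theta F$ is a unit vector at $x^*$. At least half of the unknowns are angles, so $M\ge1$ and $n\le2M^2$.

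Let $h$ be a second partial derivative of $F$ that involves an unknown of this bus, other than $\partial_V^2F$. As a function of $\theta$, it is a linear combination of $\cos\theta$ and $\sin\theta$. Hence $2\sin(1)\,h(\theta)=h'(\theta-1)-h'(\theta+1)$, which gives $\norm h\le M/\sin(1)\le2M$ at $x^*$.

The derivative $\partial_V^2F$ occurs only at a PQ bus, where
\begin{align*}
\partial_\theta F=V\,\partial_V\partial_\theta F,\qquad
V\,\partial_V^2F=\partial_VF+\partial_V\partial_\theta^2F.
\end{align*}
At $x^*$, the first identity gives $1\le2M|V|$, and the second then gives $\norm{\partial_V^2F}\le2M(1+M)\le4M^2$.

All $n^2$ second partial derivatives at $x^*$ thus have norm at most $4M^2$, and so $\norm{F''(x^*)}\le4nM^2\le8M^4$. \qed

\end{document}
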